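# Repeating the Multi-Step Forward Pass: How Many Layers Can a Weak Client Train?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the EmbracingFL framework of Lee et al., a client that cannot hold the model receives it layer by layer and trains the output-side layers that fit in its memory. We ask how much of the gradient such a client could compute, by any method, if the model were sent $p$ times. For one sample and a ReLU network whose depth is at most its width, a client with room for $k$ layers can compute the gradient of $(ck)^p$ layers, where $c>0$ is a constant. We prove that this is optimal up to a polylogarithmic factor in $k$. On worst-case networks of width $n$ and depth $L$, no estimator recovers more than a fraction $(Ck\log^{10}n)^p/L$ of the gradient. For a batch of $B\le n$ samples and fixed $p$, we determine the memory needed for the whole gradient up to a factor $\log n$: it is $L^{1/p}\min(B,L)^{1-1/p}$ layers. The lower bounds hold for clients with unlimited computation and free access to all activations.

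## 1 Introduction

A Federated Learning (FL) client may be too small to store the model that it helps to train. Lee et al. [1] address this with a *multi-step forward pass*. The server sends the layers from input to output. The client evaluates and discards each one until it reaches the last few, which it keeps and trains. Lee et al. justify this choice empirically: input-side representations are already similar across clients.

This procedure is a streaming algorithm in which the data stay in place and the model is the stream. The client sees every weight, so it could keep sketches, products of Jacobians or any other summary in place of the last layers. The server could also repeat its broadcast. This suggests the following question: *how many layers can a weak client train from repeated multi-step forward passes?*

Storing $k$ new layers in each of $p$ passes trains $pk$ layers, and standard forward-gradient estimators recover about the same share of the gradient. We show that the answer for one sample is roughly $k^p$. The algorithm refines a set of stored backward vectors by a factor of order $k$ in each pass.

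Our main result is the converse. However far the depth exceeds $k^p$, up to the width of the network, spreading an approximate estimate over all layers gains essentially nothing. Training one block exactly and ignoring the rest is therefore a near-optimal use of the stream.

We also show that batching removes this gain and singles out the output side. When the batch size is at least the depth, the gradient of the first layer alone requires nearly as much memory as the whole model. The gradient of the last layer requires the memory of a constant number of layers.

## 2 Related Work

**Partial Model Training** – HeteroFL [2] and FjORD [3] give weak clients narrower layers, and EmbracingFL [1] gives them fewer layers. These works study particular schemes. We bound all schemes that receive the model as in [1].

**Training Without a Backward Pass** – Forward gradients [4, 5] use random directional derivatives. They have been applied to FL [6], combined with exact head gradients [7], and compared with checkpointing [8]. Lower bounds for zeroth-order methods [9] assume black-box access, so they do not cover a client that reads the weights.

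The closest algorithm is Moonwalk [10]. It recovers all backward vectors in a forward sweep when the layer Jacobians are surjective. Otherwise it stores fragments computed by a reverse pass. Our algorithm needs neither surjectivity nor a reverse pass. It combines the recursive splitting of checkpointing [11] with the view of backpropagation as a scan over Jacobians [12].

**Streaming Lower Bounds** – Trade-offs with exponent $1/p$ go back to selection [13]. Our hard instance is a linear version of tree pointer jumping, and the proof of Theorem 3 follows the pattern of round and pass elimination [14, 15]. Langberg et al. [16] prove a communication bound for a matrix-vector chain over $\mathbb F_2$ by an entropy induction.

Two further difficulties arise here. All the vectors to be computed fit in memory at once, so counting bits does not limit how many the client learns. We also need the correct order of the recovered fraction when that fraction is very small. To our knowledge, no earlier work determines either this fraction or the memory threshold.

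## 3 Repeated Forward Pass Framework

Consider weights $W_1,\dots,W_L\in\mathbb R^{n\times n}$ and samples $(h_0^i,y^i)$, $1\le i\le B$. The activations are $h_l^i=\mathrm{ReLU}(W_lh_{l-1}^i)$ and the loss is $\frac12\sum_i|h_L^i-y^i|^2$. Let $D_l^i$ be the diagonal $0/1$ matrix of active units, and let $J_l^i=D_l^iW_l$. The backward vectors and the gradient $G=(G_1,\dots,G_L)$ are

$$\delta_L^i=h_L^i-y^i,\qquad \delta_{l-1}^i=(J_l^i)^\top\delta_l^i,\qquad G_l=\sum_iD_l^i\delta_l^i(h_{l-1}^i)^\top .$$

We write $\|G\|$ for the Euclidean norm of all entries. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Assumption 1 (networks).** $B,L\le n$, and no pre-activation is zero. All weights, activations, labels and products of consecutive Jacobians have norm at most $n^5$. Also $\|G\|\ge n^{-5}$.

**Assumption 2 (stream).** The layers arrive $p$ times in the order $1,\dots,L$. While $W_l$ is present, the client may compute anything from $W_l$, its memory, its data, all activations, its position in the stream and a random seed.

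**Assumption 3 (memory).** Between layers the client keeps $S=kn^2\log_2n$ bits, where $k\ge1$. It may upload each entry of an estimate $\hat G$ once, at any time, and cannot read it back. Entries not uploaded are zero.

Thus $k$ is the memory measured in layers. A client *recovers a fraction $\rho$ of $G$* if

$$\mathbb E\|\hat G-G\|^2\le(1-\rho)\|G\|^2$$

on every instance satisfying Assumption 1. The same definition applies to $G_1$.

### 3.1 Layer-wise Refinement Strategy

**Refining Backward Vectors** – The Jacobian of an interval of layers can be accumulated as the layers arrive. It converts the backward vector at the right end of the interval into the one at the left end. Algorithm 1 applies this repeatedly to a block of $N$ consecutive layers.

> **Algorithm 1: Repeated Multi-Step Forward Pass.**
>
> Start with the block as a single interval, and set $b=\lceil(N/B)^{1/p}\rceil$. If $B\ge N$, run only the last pass.
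>
> **Passes $1,\dots,p-1$.** For each interval, as it arrives:
> 1. Split it into at most $b$ nearly equal pieces, and accumulate the Jacobian of each piece for each sample.
> 2. From the backward vectors at the right end of the interval, compute and store those at the right end of every piece.
> 3. Discard the Jacobians. The pieces are the intervals of the next pass.
>
> **Last pass.** For each interval, store its weights and activations, backpropagate from its right end, upload the gradients, and discard the interval.

In the first pass executed, the backward vectors at the right end of the block become available at layer $L$. If the block ends below layer $L$, the client also accumulates the Jacobians of the layers above it.

### 3.2 Memory Analysis

Define

$$\Lambda_p(N,B)=N^{1/p}\min(B,N)^{1-1/p}.$$

The following theorems hold under Assumptions 1–3. The proofs are in the Appendix.

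**Theorem 1.** *If $k\ge C\Lambda_p(N,B)$, Algorithm 1 returns the gradient of the $N$ output-side layers with error at most $n^{-10}\|G\|$. If $k\ge C(\Lambda_p(N,B)+B)$, the same holds for any $N$ consecutive layers. For $B=1$ and $k\ge C$, a random choice of block recovers a fraction at least $\frac13\min\{1,(ck)^p/L\}$ of $G$.*

**Theorem 2.** *If any client recovers a fraction $\rho$ of $G$, then, even for $B=1$,*

$$\rho\le\frac{(Ck\log^{10}n)^p}{L}.$$

**Theorem 3.** *If any client recovers a fraction $\rho$ of $G$, or a fraction $\rho_1$ of $G_1$, then respectively*

$$\rho\le\frac{Cp^8k\log n}{\Lambda_p(L,B)},\qquad \rho_1\le\frac{Cp^8k\log n}{\min(B,L)}.$$

**Remark 1.** Theorem 3 bounds the share available in one pass by $O(k\log n/L)$. Up to the word length, this is the share of the layers that EmbracingFL trains. For fixed $p$, Theorems 1 and 3 locate the memory needed for the whole gradient at $\Lambda_p(L,B)$ layers, within a factor $O(\log n)$. When $B\ge L$, extra passes save at most a factor polynomial in $p$ and logarithmic in $n$, even if only $G_1$ is wanted.

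**Remark 2.** If $\hat G$ is unbiased with variance at most $\omega\|G\|^2$, then $\hat G/(1+\omega)$ recovers a fraction $1/(1+\omega)$. Every unbiased forward-only estimator therefore has $1+\omega\ge L/(Ck\log^{10}n)^p$. For $B=1$, rescaling the random block of Theorem 1 gives $\omega=O(L/(ck)^p)$, apart from rounding.

## 4 Comparative Study

The comparison is analytical, and no experiments were run. Table 1 gives $\rho L$, the number of layers' worth of gradient, for $B=1$. All entries are capped at $L$.

**Table 1.** Gradient recovered with memory for $k$ layers and $p$ passes.

| Method | Condition | Layers' worth |
|---|---|---|
| Storing $k$ more layers per pass, extending [1] | evenly spread gradient | order $pk$ |
| Isotropic forward gradient on activations [5] | evenly spread gradient | order $pk$ |
| Pure-forward Moonwalk [10] | surjective Jacobians, exact arithmetic, $p\ge2$ | $L$ |
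| Algorithm 1 on a random block | every instance | at least $(ck)^p$ |
| Any client | worst case | at most $(Ck\log^{10}n)^p$ |

The second row uses order $kn$ tangent vectors per pass in a space of dimension $Ln$. A ReLU layer with an inactive unit violates the condition in the third row. Theorem 2 shows that this condition cannot simply be dropped at the same memory.

## 5 Conclusion

For one sample, each repetition of the multi-step forward pass multiplies the trainable depth by about the memory size, and no client does substantially better. For large batches, repetition helps little in the worst case.

The results have several limits. They concern worst-case gradients at fixed weights and do not predict test accuracy. The order of the stream is essential: with recorded activations, one pass in reverse order yields the whole gradient. Algorithm 1 uses $O(pLBn^3)$ arithmetic operations, a factor $pn$ more than backpropagation. Finally, we have not optimized the powers of $p$ and $\log n$.

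## Appendix

### A. Theoretical Analysis Preliminary

**Notations** – Information is measured in nats. For a random vector $\xi$, let $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$ and $\Sigma(\xi\mid V)=\mathbb E[\xi\xi^\top\mid V]$. All projections are orthogonal.

**Transport Inequality** – With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$ [19, Ch. 5]. Its Haar measure therefore satisfies $W_2^2(\nu,\mathrm{Haar})\le 8\,\mathrm{KL}(\nu\|\mathrm{Haar})/(m-2)$ for every law $\nu$ [17]. We use the following conditional form, with measurably chosen couplings [18, Ch. 5].

Let $m\ge4$, let $M\in SO(m)$ be random, and put $K(U)=\mathrm{KL}(\mathrm{law}(M\mid U)\|\mathrm{Haar})$. There is a function $M'$ of $U$, $M$ and independent randomness that is Haar distributed given $U$ and satisfies

$$\mathbb E\big[\|M-M'\|_F^2\mid U\big]\le16K(U)/m.\tag{1}$$

If $M$ is itself Haar, then $\mathbb EK(U)=I(M;U)$.

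**Tree Problem** – Take a complete $b$-ary tree with root at depth $0$ and leaves at depth $H$. Each node $u$ carries $\beta$ matrices $M_{u,1},\dots,M_{u,\beta}$. All matrices are independent and Haar in $SO(m)$. Set

$$x_{\mathrm{root},i}=M_{\mathrm{root},i}e_1,\qquad x_{u,i}=M_{u,i}\,x_{\mathrm{parent}(u),i}.$$

The nodes are streamed in reverse preorder, so each arrives after its descendants. A deterministic algorithm with $s$ bits makes $p$ passes and then estimates the leaf vectors from its final state. Its *error* is the average of $\mathbb E|\hat x_{u,i}-x_{u,i}|^2$ over leaves $u$ and indices $i$.

**Views** – Cut the stream just before node $u$. Let $A_u$ be the matrices before the cut and $Y_u$ the rest, so $x_{u,i}$ is a function of $Y_u$. Let $\sigma_q$ be the state at the end of pass $q$, and put

$$V_u^q=(A_u,\sigma_1,\dots,\sigma_q).$$

For $q<p$, let $\Pi_u^q$ consist of $\sigma_1,\dots,\sigma_q$ and the states at the cut in passes $1,\dots,q+1$. It takes at most $2^{2ps}$ values.

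Each cut state is a function of $A_u$ and the preceding end state. Each end state is a function of $Y_u$ and the preceding cut state. This gives three facts.

- **(F1)** $V_u^q$ and $(A_u,\Pi_u^q)$ determine each other.
- **(F2)** Each event $\{\Pi_u^q=\pi\}$ is a product set, so $A_u$ and $Y_u$ are independent given $\Pi_u^q$. In particular, conditioning further on any part of $A_u$ does not change the law of $Y_u$.
- **(F3)** $(\Pi_u^q,Y_u)$ determines $\sigma_{q+1}$, and it determines $(\Pi_w^q,Y_w)$ for every ancestor $w$.

**Exposed Energy** – Fix $\theta>1$ and put $\lambda=\theta^2/m$. Let $Q_{u,i}^q$ project onto the eigenspaces of $\Sigma(x_{u,i}\mid V_u^q)$ with eigenvalue above $\lambda$. Omitting indices,

$$\Sigma((I-Q)x\mid V)\preceq\lambda I,\qquad \mathbb E\operatorname{tr}Q/m\le\|Qx\|_2^2/\theta^2.\tag{2}$$

Given $V$, any estimate has mean squared error at least $1-|\mathbb E[x\mid V]|^2$. Moreover, $|\mathbb E[x\mid V]|^2\le\|\Sigma(x\mid V)\|_{\rm op}\le\lambda+\mathbb E[|Qx|^2\mid V]$. Lemma 3 below turns a client that recovers a fraction $\rho$ into a tree algorithm with $s=\Theta(S)$ and error at most $1-\rho+O(1/n)$. For that algorithm,

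$$\rho\le\operatorname*{avg}_{\text{leaves }u,\ i}\|Q_{u,i}^px_{u,i}\|_2^2+\lambda+O(1/n).\tag{3}$$

### B. Proof of Main Theorems and Lemmas

**Proof of Theorem 1.** In exact arithmetic, correctness follows from the chain rule. Write $\Lambda=\Lambda_p(N,B)$. If $B\ge N$, the algorithm stores $O(Nn^2)=O(\Lambda n^2)$ numbers. If $B<N$, then $\Lambda=B(N/B)^{1/p}\ge B$, and the storage is as follows.

- The Jacobians take $bBn^2\le2\Lambda n^2$ numbers.
- The backward vectors take at most $NBn\le\Lambda n^2$ numbers.
- An interval of the last pass has at most $\lceil N/b^{p-1}\rceil\le\lceil\Lambda\rceil$ layers, each taking $O(n^2)$ numbers.

The layers above the block, if any, add $Bn^2$ numbers.

Now round every stored number to a multiple of $\eta$. The activation patterns remain exact by Assumption 2. The error of a running Jacobian product is a sum of at most $L$ rounding errors, each multiplied by a true partial product. Its norm is thus at most $n^7\eta$.

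Each computed backward vector arises from $\delta_L^i$ by at most $L$ multiplications by such products. Its error is again a sum of local errors multiplied by true partial products. By induction along these multiplications, the error is at most $n^{O(1)}\eta$ as long as this bound is below $1$. Taking $\eta=n^{-C}$ gives the stated accuracy with $O(\log n)$ bits per number.

For the last claim, take the largest $N\le L$ that the memory allows. Partition the layers into $\lceil L/N\rceil$ blocks of length at most $N$, and choose one uniformly. The recovered fraction is at least $N/(2L)-n^{-20}\ge N/(3L)$. ∎

**Proof of Theorem 2.** We may assume that $n$ is large and $L\ge16^p$, since otherwise the bound exceeds $1$. Take

$$b=2,\quad\beta=1,\quad H=\lfloor\log_2L\rfloor-2,\quad m=\lfloor n/(2H+6)\rfloor,$$

$$\Delta=H+1,\quad\theta=4\Delta^2,\quad\kappa=ps/m^2.$$

Lemma 3 applies, and $1\le\kappa\le Ck\log^4n$. Define

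$$E_q=\max_j\sum_{u\text{ at depth }j}\|Q_u^qx_u\|_2^2 .$$

Lemma 1 and induction give $E_p\le(C\Delta^6\kappa)^p\le(Ck\log^{10}n)^p$. There are at least $L/8$ leaves, and $\lambda=O(\log^5n/n)$. Since $L\le n$, inequality (3) proves the theorem. ∎

**Proof of Theorem 3.** Both bounds are trivial unless $n\ge L\ge Cp$. Take $H=p$, $\theta=p+1$, $m=\lfloor n/(2p+6)\rfloor$ and $\beta=\min\{B,\lfloor L/(5p)\rfloor\}$. Let $b$ be any positive integer with $5p\beta b^p\le L$. The tree has at most $(p+1)b^p$ nodes, so Lemma 3 applies.

Let $a_j^2$ be the average of $\|Q_{u,i}^jx_{u,i}\|_2^2$ over nodes $u$ at depth $j$ and indices $i$. Given $V^0_{\rm root}$ the root vectors are uniform, so $a_0=0$.

Let $v$ be a child of a node $u$ at depth $j$. Apply Lemma 2 with

$$M=M_{v,i},\quad U=(A_v,\Pi_u^j),\quad Y=Y_u,\quad\xi=(I-Q_{u,i}^j)x_{u,i},\quad P=Q_{v,i}^{j+1}.$$

Its hypotheses follow from (F1)–(F3) and (2). The matrices are independent, so the chain rule gives

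$$\sum_{v\text{ child of }u}\ \sum_iI(M_{v,i};A_v,\Pi_u^j)\le\sum_vI\big((M_{v,i})_i;\Pi_u^j\mid A_v\big)\le2ps .$$

The remaining part $Q_{u,i}^jx_{u,i}$ contributes at most its own norm. Averaging with Minkowski's inequality and using (2), we obtain

$$a_{j+1}\le a_j+\frac{a_{j+1}}{p+1}+4(p+1)\sqrt{\frac{2ps}{b\beta m^2}} .$$

Since $(1+1/p)^p\le e$, it follows that $a_p^2\le Cp^5s/(b\beta m^2)$. By (3),

$$\rho\le\frac{Cp^7k\log n}{b\beta}+\frac{Cp^3}{n}.$$

We have $\beta\ge\min(B,L)/(10p)$. The choice $b=\lfloor(L/(5p\beta))^{1/p}\rfloor$ gives $b\beta\ge\Lambda_p(L,B)/(20p)$, which proves the first bound. The choice $b=1$, with the last assertion of Lemma 3, proves the second. ∎

**Lemma 1 (growth per pass).** *With the parameters in the proof of Theorem 2, $E_1\le C\kappa$, and for $1\le q<p$,*

$$E_{q+1}\le C\Delta^6\kappa\,(E_q+\Delta^6\kappa).$$

*Proof.* We split each vector into a part carried in a small subspace and parts that are spread over many directions. The carried part cannot be duplicated between two children. The spread parts can be exposed only in proportion to the memory.

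Fix $q$ and omit it from $V$ and $\Pi$. For vectors indexed by nodes, write $\|\xi\|_{(j)}^2=\sum_{u\text{ at depth }j}\|\xi_u\|_2^2$. Put

$$d=\lfloor m/(64\Delta^2)\rfloor,\qquad X=\Delta^2(E_q+\Delta^6\kappa).$$

**Decomposition.** Let $g_u=Q_u^qx_u$ and $f_u=x_u-g_u$. Starting from $\xi_{\rm root}=f_{\rm root}$, define from the top down

$$r_u=T_u\xi_u,\qquad\zeta_u=(I-T_u)\xi_u,\qquad \xi_u=M_ur_w+f_u-M_uf_w .$$

Here $w$ is the parent of $u$, and $T_u$ projects onto $d$ leading eigenvectors of $\Sigma(\xi_u\mid V_u)$, with ties broken by a fixed rule.

These definitions give $f_u-r_u=M_u(f_w-r_w)+\zeta_u$. Let $M_{v\leftarrow u}$ be the product of matrices along the path from $u$ to a descendant $v$, so that $x_v=M_{v\leftarrow u}x_u$. Then

$$x_v=g_v+\xi_v+\sum_{u\text{ proper ancestor of }v}M_{v\leftarrow u}\zeta_u .\tag{4}$$

By induction with (F1)–(F3), the vectors $f_u,\xi_u,r_u,\zeta_u$ are functions of $(\Pi_u,Y_u)$, and $T_u$ is a function of $\Pi_u$.

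The view $V_w$ determines both $V_u$ and $M_u$. Hence $\|\Sigma(M_uz\mid V_u)\|_{\rm op}\le a$ whenever $\|\Sigma(z\mid V_w)\|_{\rm op}\le a$ for a constant $a$. By (2) and the triangle inequality, each level adds at most $2$ to the bound on $|\xi_u|$ and at most $2\sqrt\lambda$ to the bound on $\|\Sigma(\xi_u\mid V_u)\|_{\rm op}^{1/2}$. Therefore

$$|\xi_u|\le2\Delta,\qquad\Sigma(r_u\mid V_u)\preceq4\Delta^2\lambda I.\tag{5}$$

**Bounding the carried part.** Let $w$ have children $u$ and $v$, with $u$ streamed first. The projection $P=M_u^\top T_uM_u$ has rank $d$ and is determined by $V_v$. We have $|T_uM_ur_w|=|Pr_w|$ and $|T_vM_vr_w|\le|(I-P)r_w|+|T_vM_vPr_w|$. Thus

$$\big(|T_uM_ur_w|^2+|T_vM_vr_w|^2\big)^{1/2}\le|r_w|+|T_vM_vPr_w|.\tag{6}$$

Couple $M_v$ to $M'$ by (1), with $U=V_v$. Then

$$|T_vM_vPr_w|\le\|T_vM'P\|_{\rm op}|r_w|+|(M_v-M')Pr_w|.\tag{7}$$

Given $V_v$, take $1/4$-nets of size at most $9^d$ in the unit spheres of the ranges of $T_v$ and $P$. The operator norm in (7) is at most twice the maximum of $\langle a,M'a'\rangle$ over net points. The spherical cap bound $\Pr(\langle a,M'a'\rangle>t)\le e^{-mt^2/2}$ gives

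$$\Pr\big(\|T_vM'P\|_{\rm op}>1/\Delta\big)\le81^de^{-m/(8\Delta^2)}\le e^{-3d}.$$

Over one level, these exceptional events contribute at most $4\Delta^2ne^{-3d}\le1$ to the squared norm.

The matrices $M_v$, $M'$ and $P$ are determined by $V_w$ and independent randomness. By (5) and (1),

$$\mathbb E|(M_v-M')Pr_w|^2\le64\Delta^2\lambda\,I(M_v;V_v)/m .$$

Over one level, the chain rule gives $\sum_vI(M_v;V_v)=\sum_vI(M_v;\sigma_1,\dots,\sigma_q\mid A_v)\le ps$. These terms therefore sum to at most $1024\Delta^6\kappa$.

Finally, $f_u-M_uf_w=M_ug_w-g_u$ has level norm at most $3\sqrt{E_q}$. Combining this with (6) and (7),

$$\|r\|_{(j+1)}\le(1+1/\Delta)\|r\|_{(j)}+1+32\Delta^3\sqrt\kappa+3\sqrt{E_q}.$$

Since $\|r\|_{(0)}\le\|\xi\|_{(0)}\le1$, iteration gives $\|r\|_{(j)}^2\le CX$. Also $\|\xi\|_{(j+1)}\le\sqrt2\|r\|_{(j)}+3\sqrt{E_q}$, so

$$\|\xi\|_{(j)}^2\le CX\quad\text{for all }j.\tag{8}$$

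**Bounding the spread parts.** Let $t_u=\mathbb E[|\xi_u|^2\mid\Pi_u]$, which is at most $4\Delta^2$. By the choice of $T_u$,

$$\Sigma(\zeta_u\mid\Pi_u)\preceq(t_u/d)I .$$

Fix depths $i<j$, a node $u$ at depth $i$, and a descendant $v$ at depth $j$. Let $U_v$ consist of $\Pi_u$, $A_v$ and all matrices of $A_u$ at depth less than $j$. Apply Lemma 2 with

$$M=M_v,\quad U=U_v,\quad Y=Y_u,\quad\xi=M_{\mathrm{parent}(v)\leftarrow u}\zeta_u,\quad P=Q_v^{q+1},$$

where $M_{u\leftarrow u}=I$. The rotation applied to $\zeta_u$ is determined by $U_v$, so (F2) gives $\Sigma(\xi\mid U_v)\preceq(t_u/d)I$. By (F3), $P$ is a function of $(U_v,Y_u)$.

Write $K_v=K(U_v)$, and let $\ell_u=\ln(1/\Pr(\Pi_u=\pi))$, evaluated at $\pi=\Pi_u$. Given $\Pi_u$, the law of $A_u$ has density at most $e^{\ell_u}$ with respect to its prior. Its relative entropy is therefore at most $\ell_u$.

Expand this relative entropy by the chain rule, listing the matrices at depth less than $j$ first and the others in stream order. The term of $M_v$ is $\mathbb E[K_v\mid\Pi_u]$, and all terms are nonnegative. Summing over the descendants $v$ of $u$ at depth $j$,

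$$\sum_v\mathbb E[K_v\mid\Pi_u]\le\ell_u .$$

Counting the values of $\Pi_u$ gives $\Pr(\ell_u>2ps+t)\le e^{-t}$, so $\mathbb E(\ell_u-3ps)_+\le e^{-ps}$. With (8),

$$\sum_{u\text{ at depth }i}\ \sum_v\mathbb E[t_uK_v]\le3ps\,\|\xi\|_{(i)}^2+4\Delta^2ne^{-ps}\le CpsX .$$

Put $Z=\|Q^{q+1}x\|_{(j)}$. Lemma 2, Minkowski's inequality and (2) now give

$$\Big(\sum_u\sum_v\|Q_v^{q+1}M_{v\leftarrow u}\zeta_u\|_2^2\Big)^{1/2}\le\frac{2\Delta}{\theta}Z+C\sqrt{\frac{psX}{dm}}\le\frac{Z}{2\Delta}+C\Delta\sqrt{\kappa X}.\tag{9}$$

**Combining the bounds.** Apply $Q_v^{q+1}$ to (4), and use (9) for each of the at most $\Delta$ ancestor depths:

$$Z\le\sqrt{E_q}+C\sqrt X+Z/2+C\Delta^2\sqrt{\kappa X}.$$

Hence $Z^2\le C\Delta^4\kappa X$ at every depth, which is the claimed recursion.

For $q=0$, use $x_v=M_{v\leftarrow\rm root}x_{\rm root}$ in place of (4). Since $\Sigma(x_{\rm root}\mid\Pi_{\rm root}^0)=I/m$, the same application of Lemma 2 gives $Z\le Z/\theta+4\sqrt{2\kappa}$ at every positive depth. At depth zero, $Z\le1$. Thus $E_1\le C\kappa$. ∎

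### C. Other Lemmas and Proofs

**Lemma 2 (transport).** *Let $M\in SO(m)$ and $Y$ be independent given $U$, with $m\ge4$. Let a vector $\xi$ and a projection $P$ be functions of $(U,Y)$. Suppose that $|\xi|\le a$ and $\Sigma(\xi\mid U)\preceq\tau(U)I$. Then*

$$\|PM\xi\|_2\le a\sqrt{\mathbb E\operatorname{tr}P/m}+4\sqrt{\mathbb E[\tau(U)K(U)]/m}.$$

*Proof.* Take $M'$ from (1). Given $U$, the pair $(M,M')$ is independent of $Y$. So $M'$ is Haar given $(U,Y)$, and

$$\mathbb E|PM'\xi|^2=\mathbb E[|\xi|^2\operatorname{tr}P]/m .$$

The same independence gives

$$\mathbb E\big[|(M-M')\xi|^2\mid U\big]\le\tau(U)\,\mathbb E\big[\|M-M'\|_F^2\mid U\big]\le16\tau(U)K(U)/m .$$

The triangle inequality completes the proof. ∎

**Lemma 3 (embedding).** *Let the tree have $\nu$ nodes. Suppose that $\beta\le\min(B,n/2)$, $2\beta\nu+1\le L$ and $m=\lfloor n/(2H+6)\rfloor\ge4$. If a client recovers a fraction $\rho\ge0$ of $G$, then some tree algorithm with $p$ passes and $s=\Theta(S)$ bits, $s\ge S$, has error at most $1-\rho+O(1/n)$. For $b=1$, the same holds with $G_1$ in place of $G$.*

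*Proof.* **Prescribing the backward pass.** Split the coordinates into groups of sizes $n-\beta$ and $\beta$. Given matrices $F_l$, masks $\mu_l^i\in\{0,1\}^{n-\beta}$ and a small $\varepsilon>0$, set

$$W_l=\begin{pmatrix}F_l&\varepsilon C_l\\0&2I-\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad C_le_i=2\mu_l^i-\mathbf 1-F_l\mu_{l-1}^i,\qquad h_0^i=(\varepsilon\mu_0^i,e_i).$$

By induction, sample $i\le\beta$ has pre-activation $(\varepsilon(2\mu_l^i-\mathbf 1),\,2e_i-\mathbf 1)$ and activation $h_l^i=(\varepsilon\mu_l^i,e_i)$. Any further samples are copies of the first input, labeled so that their output error is zero.

Let $z_l^i$ be the first group of coordinates of $D_l^i\delta_l^i$. Then

$$z_{l-1}^i=\operatorname{diag}(\mu_{l-1}^i)F_l^\top z_l^i .$$

Each backward step thus applies a common linear map followed by a mask for each sample.

Take $\mu_L^i=\mathbf 1$, and choose the labels so that $\delta_L^i=(e_1,0)$. The second group of $D_l^i\delta_l^i$ is supported on coordinate $i$, starts at zero, and changes by $\varepsilon(C_le_i)^\top z_l^i$ per step. So the upper right block of $G_l$ has columns $z_l^i$, and the other blocks tend to zero with $\varepsilon$.

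**Evaluating the tree.** In the first group, reserve registers $R_0,\dots,R_{H+1},R_*$ of dimension $m$. Initially $R_0=e_1$ and the others are zero. Visit the nodes in preorder. At a node $u$ of depth $j$, perform two steps for each $i\le\beta$.

1. Set $R_*\leftarrow M_{u,i}R_j$, multiplied by $n^2$ if $u$ is a leaf. The masks clear $R_{j+1}$ for sample $i$ and clear $R_*$ for the other samples.
2. If $u$ is not a leaf, set $R_{j+1}\leftarrow R_{j+1}+R_*$. In either case, set $R_*\leftarrow0$.

All remaining layers use $F_l=I$ and masks equal to $\mathbf 1$.

When a non-root node $u$ is visited, register $R_j$ of sample $i$ holds $x_{\mathrm{parent}(u),i}$. Each leaf vector $n^2x_{u,i}$ therefore appears in $G$ exactly once, at fixed coordinates. These vectors have total squared norm $n^4\beta b^H$. The other register contents contribute at most $L\beta(H+1)\le n^2\beta$. By compactness, one sufficiently small $\varepsilon$ ensures

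$$n^4\beta b^H\le\|G\|^2\le(1+1/n)\,n^4\beta b^H\tag{10}$$

for all choices of the matrices.

After any run of consecutive steps, each register is a sum of at most two rotated starting registers, scaled by at most $n^2$. Such a run has norm at most $2n^2(H+3)\le n^3$. The lower right block of a Jacobian product has norm at most $\sqrt n$, and its upper right block tends to zero with $\varepsilon$. Assumption 1 follows.

**Simulating the client.** The data and activations do not depend on the random matrices. Each layer depends on at most one of them, and the forward order lists the nodes in reverse preorder. A tree algorithm can therefore simulate the client.

The leaf vectors have at most $Lm\le n^2$ entries in total. When the client uploads one of these entries, divide it by $n^2$, clip it to $[-1,1]$, round it to a multiple of $n^{-3}$, and store it. This adds $O(n^2\log n)=O(S)$ bits. Clipping cannot increase the error, and rounding adds $O(1/n)$.

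By (10), the expected error is at most $1-\rho+O(1/n)$. Fixing the best seed makes the algorithm deterministic.

For $b=1$, perform the addition in step 2 at the leaf as well. The scaled leaf vectors then stay in $R_{H+1}$ down to layer $1$. Inequality (10) holds for $G_1$, and the same simulation applies. ∎
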